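# Building Agentic AI Workflow Portfolios One Slot at a Time: A Short Proof of the Implicit-Class Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm can run several AI workflows on a task and let an imperfect selector choose among their answers. Abdolmaleki, Jasin and Wang (2026) showed that a noisy pricing oracle suffices to find a portfolio that competes with the best one over a workflow class too large to list. Their proof combines a subsampling bound, a rounding analysis, a projected dual, and the ellipsoid method. We prove the guarantee from two concavity inequalities and one telescoping sum. The portfolio is filled one slot at a time, at task prices adapted from the distorted greedy algorithm of Harshaw et al. (2019). A portfolio of size $k$ takes exactly $k$ batches of oracle calls, and no linear program is solved. The same telescoping sum covers randomized rounding, so we also recover the theorem for the original ellipsoid algorithm. It further gives the guarantee for stochastic workflows without a scenario dual or a second sample.

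*Key words:* agentic AI; workflow portfolios; pricing oracle; distorted greedy; concave coverage

## 1. Introduction

A firm that uses AI to route service requests or review claims need not commit to one workflow. It can run several on each case and let a selector pick an answer. An extra run may supply the only correct answer, but it costs money, and a wrong answer competes for the selector's attention. The workflows the firm could build are also too numerous to list. The firm can only ask a generator for one that performs well on the cases it currently values most.

Abdolmaleki, Jasin and Wang (2026), henceforth AJW, model this setting and prove that such access is enough. Their optimization theory culminates in their Theorem 4, the *implicit-class guarantee*. With high probability, polynomially many calls to the generator yield a portfolio whose expected net value is at least

$$
\frac{1}{\varrho}\,\mathrm{OPT}-\varepsilon-\varepsilon_{\mathrm{rnd}} .
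$$

Here $\varrho$ measures the coarseness of the grid of portfolio sizes, $\varepsilon$ is a chosen tolerance, and $\varepsilon_{\mathrm{rnd}}\le 1/e$ depends on the selector.

Their proof has four parts. Hypergeometric subsampling compares portfolio sizes. A decomposition into threshold functions and a binomial estimate control rounding. Concave conjugates and a minimax theorem produce a dual program. Finally, the equivalence of optimization and separation solves that program and recovers a primal solution. This paper asks: *Can the firm reach the same guarantee by requesting one workflow for each execution slot and never revising its choices?*

**Related literature.** The question connects AJW's model with greedy methods for a submodular benefit net of a linear cost. The main device we use, a weight on marginal benefit that grows as the slots fill, is due to Feldman (2021) and Harshaw et al. (2019). Section 2 identifies each borrowed idea.

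**Our contributions.** Our first contribution is a short proof of the implicit-class guarantee (Theorem 1). It uses AJW's oracle at AJW's tolerance and relies on no outside theorem. The additive loss is no larger than theirs, and the bound holds for the returned portfolio itself rather than in expectation over a rounding step. The number of calls does not depend on the number of tasks, the encoding length, or $\varepsilon$.

Our second contribution covers the theorem as AJW state it, for their own algorithm (Theorem 2). Our key inequality holds for every sequence of workflows, and hence for a randomly rounded one. Only the accuracy of their linear programming step remains to be checked, and we check it directly.

Our third contribution concerns stochastic execution. Both of our main lemmas allow random outcomes. The guarantee of AJW's Theorem 5, which they derive through ten further lemmas, therefore follows for our algorithm from one application of Hoeffding's inequality (Theorem 3).

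**Organization of the paper.** Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 gives the sequential algorithm and its guarantee. Section 5 treats the ellipsoid algorithm, Section 6 treats estimated success probabilities, and Section 7 concludes. Appendix A holds the whole proof of Theorem 1. Appendices B and C prove the other two theorems.

## 2. Related Literature

Three streams of work bear on our argument.

*Greedy methods with costs and curvature.* The classical greedy analysis is due to Nemhauser et al. (1978). Sviridenko et al. (2017) obtain curvature-dependent guarantees by splitting off a linear part of the objective. Feldman (2021) introduces a time-varying weight on the remaining part, and Harshaw et al. (2019) give the discrete version with weights $(1-1/k)^{k-t}$. Our Lemma 2 is their telescoping argument, applied after this split. We adapt it to fill exactly $k$ slots with repetition, since the recovery curve depends on $k$. We also state it for an arbitrary sequence and a fractional benchmark.

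*Concave coverage and rounding.* Barman et al. (2021) analyze concave coverage by relaxation and rounding. Fahrbach et al. (2026, Lemma 4.2) compare ordinary greedy with the fractional optimum through the supergradient inequality that we also use. Young (1995) showed that a greedy rule can keep pace with the rounding of a fractional solution it never computes. Chakrabarty and Cote (2023, Appendix A) analyze sampling with replacement one draw at a time.

*Implicit optimization.* Hochbaum and Pathria (1998) analyze greedy coverage when an approximate subroutine supplies each set. AJW instead follow the ellipsoid approach of Grötschel et al. (1988), and theirs is the only earlier proof of the implicit-class guarantee that we know. Our treatment of their algorithm recovers a primal solution from the generated constraints, an idea that goes back to Karmarkar and Karp (1982).

What we add is the observation that a distorted greedy step is exactly one query to AJW's oracle, together with a scaling inequality that lets the same argument compare different portfolio sizes.

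## 3. Model

This section restates AJW's model, treating deterministic and stochastic execution together.

### 3.1. Deployment setting

**Workflows and portfolios.** There are $n$ tasks and a finite class $\mathcal G$ of workflows. One execution of workflow $g$ costs $c_g\in[0,c_{\max}]$ and is correct on task $i$ with probability $a_{ig}$, independently of other executions. AJW's Theorem 4 concerns the deterministic case $a_{ig}\in\{0,1\}$, in which expectations over executions can be ignored.

A portfolio is a vector $\boldsymbol m\in\mathbb Z_+^{\mathcal G}$ of execution counts whose *run size* $\sum_g m_g$ is at most $K_{\max}$. We write $R_i(\boldsymbol m)$ for its number of correct outputs on task $i$, and $\boldsymbol e_g$ for a single execution of $g$.

**Selector.** When $r$ of $k$ outputs are correct, the selector returns a correct one with probability $\psi_k(r)=h(r/k)$. The function $h$ is nondecreasing and concave on $[0,1]$, with $h(0)=0$ and $h(1)=1$. This includes AJW's Plackett–Luce selector, $h(x)=\lambda x/(1+(\lambda-1)x)$ with $\lambda\ge1$.

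We extend $\psi_k$ to $[0,k]$ by linear interpolation. Its slopes $d_{r,k}=\psi_k(r)-\psi_k(r-1)$ sum to one and satisfy $d_{1,k}\ge\dots\ge d_{k,k}\ge0$.

**Objective.** Given a cost price $\gamma\ge0$, a portfolio of size $k\ge1$ has net value

$$
\Pi(\boldsymbol m)=\frac1n\sum_{i=1}^n\mathbb E\,\psi_k\bigl(R_i(\boldsymbol m)\bigr)-\gamma\sum_g c_gm_g ,
$$

and $\Pi(\boldsymbol 0)=0$. Let $\mathrm{OPT}$ be the largest net value of any portfolio. The firm holds a baseline portfolio $\boldsymbol m^0$ with $\Pi(\boldsymbol m^0)\ge\underline V>0$.

**Cardinality grid.** The firm tries the sizes in a set $\mathcal K\subseteq\{1,\dots,K_{\max}\}$ with *coverage ratio* $\varrho$. This means that every $K\in\{1,\dots,K_{\max}\}$ has some $k\in\mathcal K$ with $k\le K\le\varrho k$. Our additive loss is

$$
\kappa=\max_{k\in\mathcal K}\kappa_k,\qquad \kappa_k=\Bigl(1-\frac1k\Bigr)^k\,(1-k\,d_{k,k}).
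$$

Because $(1-1/k)^k\le 1/e$ and $d_{1,k}\ge 1/k$, it is at most AJW's rounding loss:

$$
\kappa\le\varepsilon_{\mathrm{rnd}}:=\frac1e\max_{k\in\mathcal K}\Bigl(1-\frac{d_{k,k}}{d_{1,k}}\Bigr). \tag{1}
$$

### 3.2. The pricing oracle

At task prices $w\in\mathbb R_+^n$, workflow $g$ has score

$$
s_g(w)=\sum_{i=1}^n w_ia_{ig}-\gamma c_g .
$$

An oracle call with tolerance $\tau$ returns a workflow. The call is *accurate* if that workflow scores at least $\max_g s_g(w)-\tau$. Each call is accurate with probability at least $p>0$, conditional on the outcomes of all earlier calls.

Fix $\varepsilon>0$. A *batch* at size $k$ consists of $b$ calls at the same prices with tolerance $\tau_k=\varepsilon/(2k)$. Its *winner* is the highest-scoring workflow returned. The batch *succeeds* if at least one call is accurate, in which case the winner is within $\tau_k$ of the best score. A batch fails with conditional probability at most $(1-p)^b\le e^{-pb}$. By a union bound, any procedure that uses at most $N$ batches has

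$$
\mathbb P\{\text{all batches succeed}\}\ge 1-Ne^{-pb}. \tag{2}
$$

## 4. Sequential Pricing Over an Implicit Workflow Class

The argument passes through a fractional benchmark. For a distribution $q$ on $\mathcal G$, let $a_{iq}$, $c_q$ and $s_q(w)$ denote the $q$-averages of $a_{ig}$, $c_g$ and $s_g(w)$. Define

$$
F_k(q)=\frac1n\sum_{i=1}^n\psi_k(k\,a_{iq})-\gamma k\,c_q .
$$

In the deterministic model, this is AJW's relaxed objective at the fractional allocation $kq$. We first show that the benchmark is large at some grid size, and then that filling slots in order nearly attains it.

### 4.1. Comparing run sizes

**Lemma 1 (Scaling).** *If $\boldsymbol m$ has size $K$ and $1\le k\le K$, then*

$$
F_k(\boldsymbol m/K)\ge\frac kK\,\Pi(\boldsymbol m).
$$

Shrinking a portfolio proportionally thus retains at least a proportional share of its value. Since the benchmark may be fractional, there is no need to sample an integral subportfolio.

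### 4.2. Task prices for each slot

Fix $k$ and put $\beta=1-1/k$, with $\beta^0=1$ also when $k=1$. Given workflows $g_1,\dots,g_k$, let $R_i^t$ count the correct outputs on task $i$ in the first $t$ slots, so that $R_i^0=0$. The prices for slot $t$ are

$$
w_i^t=\frac1n\Bigl(\beta^{k-t}\,\mathbb E\bigl[d_{R_i^{t-1}+1,\,k}\bigr]+\bigl(1-\beta^{k-t}\bigr)\,d_{k,k}\Bigr). \tag{3}
$$

Each price blends the current value of one more correct output with the smallest value such an output can have. Later slots put more weight on the current value. The prices lie in $[0,d_{1,k}/n]$ and depend only on $g_1,\dots,g_{t-1}$.

**Lemma 2 (Slot-by-slot comparison).** *For every sequence $g_1,\dots,g_k$ in $\mathcal G$ and every distribution $q$ on $\mathcal G$,*

$$
\Pi(\boldsymbol e_{g_1}+\dots+\boldsymbol e_{g_k})\;\ge\;F_k(q)-\kappa_k+\sum_{t=1}^k\bigl[s_{g_t}(w^t)-s_q(w^t)\bigr]. \tag{4}
$$

To compete with $q$, each slot need only score about as well as an average workflow drawn from $q$. A successful batch achieves this for every $q$ at once.

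### 4.3. Algorithm and finite-call guarantee

> **Algorithm 1 (Sequential pricing).**
>
> 1. For each $k\in\mathcal K$ and $t=1,\dots,k$, run one batch at the prices (3) and let $g_t$ be its winner. Set $\boldsymbol m^k=\boldsymbol e_{g_1}+\dots+\boldsymbol e_{g_k}$.
> 2. Return the portfolio $\widehat{\boldsymbol m}$ of largest net value among $\boldsymbol m^0$ and the $\boldsymbol m^k$.

**Theorem 1 (Implicit-class guarantee).** *Algorithm 1 uses $N=\sum_{k\in\mathcal K}k$ batches. With probability at least $1-Ne^{-pb}$, all of them succeed, and then*

$$
\Pi(\widehat{\boldsymbol m})\;\ge\;\max\Bigl\{\underline V,\ \frac{\mathrm{OPT}}{\varrho}-\varepsilon-\kappa\Bigr\}\;\ge\;\frac1\varrho\cdot\frac{\underline V}{\underline V+\varepsilon+\kappa}\,\mathrm{OPT}. \tag{5}
$$

By (1), this implies both the additive and the multiplicative bound of AJW's Theorem 4. Taking $b=\lceil p^{-1}\log(N/\delta)\rceil$ makes the failure probability at most $\delta$. The grid of powers of two has $\varrho=2$ and $N<2K_{\max}$. The full grid has $\varrho=1$ and $N=K_{\max}(K_{\max}+1)/2$.

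## 5. The Ellipsoid Algorithm Revisited

AJW state their theorem for a particular algorithm. This section shows that Lemmas 1 and 2 prove that statement too. Nothing here is needed for Theorem 1. We assume deterministic execution and $\varepsilon\le1$, since for larger $\varepsilon$ the baseline alone satisfies (5).

For each $k\in\mathcal K$, AJW apply the ellipsoid method to

$$
\begin{aligned}
\min_{\mu,\xi,\theta}\quad & \textstyle\sum_i\xi_i+k\theta\\
\text{s.t.}\quad & \xi_i+r\mu_i\ge\psi_k(r)/n \qquad (1\le i\le n,\ 0\le r\le k),\\
& s_g(\mu)\le\theta \qquad (g\in\mathcal G),\\
& (\mu,\xi,\theta)\in[0,d_{1,k}/n]^n\times[0,1/n]^n\times[-\gamma c_{\max},\,d_{1,k}].
\end{aligned} \tag{6}
$$

An iterate that violates a constraint in the first or third line is cut by that constraint. Otherwise, a batch is run at prices $\mu$ and its winner is recorded. If the winner's constraint is violated, it supplies the cut. If not, the iterate is *accepted*.

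When the routine stops, the algorithm maximizes $F_k$ over distributions on the recorded workflows and draws $k$ workflows independently from the maximizer. It returns the best portfolio $\widehat{\boldsymbol M}$ among these rounded portfolios, $\boldsymbol m^0$, and $\boldsymbol 0$.

AJW leave the internal details of the routine to the literature. For concreteness we use the textbook version, and Remark 1 in Appendix B covers other implementations. The routine starts from the smallest ellipsoid containing the box in (6), makes central cuts, and cuts with the objective at accepted iterates. With $D=2n+1$ and $W=1+k(1+\gamma c_{\max})$, it stops after

$$
N_k=1+\bigl\lfloor 2D^2\log\bigl(6W^2\sqrt D/\varepsilon\bigr)\bigr\rfloor
$$

iterations. For nonempty $\mathcal M\subseteq\mathcal G$, let $L_k(\mathcal M)$ be the maximum of $F_k$ over distributions on $\mathcal M$.

**Lemma 3 (The recorded workflows suffice).** *If all batches at size $k$ succeed, the recorded set $\mathcal M$ is nonempty and $L_k(\mathcal M)\ge L_k(\mathcal G)-\varepsilon$.*

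**Theorem 2 (The guarantee for AJW's algorithm).** *Let $N_{\mathrm{ell}}=\sum_{k\in\mathcal K}N_k$. With probability at least $1-N_{\mathrm{ell}}e^{-pb}$, all batches succeed. On this event, (5) holds with its left side replaced by $\mathbb E_{\mathrm{rnd}}[\Pi(\widehat{\boldsymbol M})]$, the expectation over the rounding draws.*

Rounding needs no separate analysis. When each $g_t$ is drawn independently from $q$, every bracket in (4) has mean zero.

## 6. Stochastic Workflow Outcomes

Theorem 1 already allows random execution when the probabilities $a_{ig}$ are known. When they are unknown, we follow AJW and estimate each by the mean $\widehat a_{ig}$ of $L$ independent executions. The table of estimates is regarded as drawn in advance, and a column is revealed when its workflow is first encountered. Oracle accuracy refers to the scores computed from this table.

Let $\widehat\Pi$ denote net value under the estimates. For $\delta\in(0,1)$, put

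$$
\varepsilon_{\mathrm{est}}=\min\Bigl\{1,\ K_{\max}\sqrt{\frac{\log(2n|\mathcal G|/\delta)}{2L}}\Bigr\}.
$$

Run Algorithm 1 on the estimates and call its output $\widetilde{\boldsymbol m}$. Return $\widetilde{\boldsymbol m}$ if $\widehat\Pi(\widetilde{\boldsymbol m})-\varepsilon_{\mathrm{est}}\ge\underline V$, and return $\boldsymbol m^0$ otherwise.

**Theorem 3 (Stochastic implicit-class guarantee).** *Let $N=\sum_{k\in\mathcal K}k$. With probability at least $1-\delta-Ne^{-pb}$, the returned portfolio satisfies (5) with $\varepsilon+2\varepsilon_{\mathrm{est}}$ in place of $\varepsilon$.*

This is the bound of AJW's Theorem 5 without its second-stage sampling terms. We obtain it for sequential pricing and do not reanalyze their scenario-based procedure. Our oracle assumption is no stronger than theirs. Their stochastic oracle accepts a price in $[0,d_{1,k}/n]$ for each task in each of $L^{nk}$ scenarios. When those prices are constant across scenarios, its score reduces to the one we use, $\sum_iw_i\widehat a_{ig}-\gamma c_g$.

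## 7. Conclusion

The implicit-class guarantee requires only that each execution slot keep pace with a fractional benchmark at suitable task prices. Those prices have a closed form, and the benchmark never has to be computed. A firm can therefore obtain the guarantee with one batch of generator calls per slot. The ellipsoid method remains useful when the firm also wants the value of the relaxation, which sequential pricing does not compute.

## Appendix A. Proofs for Sequential Pricing

### A.1. Proof of Lemma 1

Put $\alpha=k/K$ and $q=\boldsymbol m/K$. For an integer $r\in[0,K]$, let $j=\min\{r,k\}$, so that $j/k\ge r/K$. Since $\psi_k$ is nondecreasing and concave with $\psi_k(0)=0$,

$$
\psi_k(\alpha r)\ge\psi_k(\alpha j)\ge\alpha\,\psi_k(j)=\alpha\,h(j/k)\ge\alpha\,\psi_K(r).
$$

We have $k\,a_{iq}=\mathbb E[\alpha R_i(\boldsymbol m)]$, so Jensen's inequality gives $\psi_k(k\,a_{iq})\ge\alpha\,\mathbb E\,\psi_K(R_i(\boldsymbol m))$. Average over $i$ and subtract $\gamma k c_q=\alpha\gamma\sum_gc_gm_g$. ∎

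### A.2. Proof of Lemma 2

Write $d=d_{k,k}$ and $\varphi(x)=\psi_k(x)-dx$. The function $\varphi$ is concave and nondecreasing on $[0,k]$, with $\varphi(0)=0$ and $\varphi(k)=1-kd$. Let $\ell_g=\frac dn\sum_ia_{ig}-\gamma c_g$, let $\ell_q$ be its $q$-average, and define

$$
\Delta_t=\frac1n\sum_i\bigl[\varphi(k\,a_{iq})-\mathbb E\,\varphi(R_i^t)\bigr].
$$

Then $\Delta_0\le 1-kd$, and

$$
\Pi(\boldsymbol e_{g_1}+\dots+\boldsymbol e_{g_k})-F_k(q)=\sum_{t=1}^k(\ell_{g_t}-\ell_q)-\Delta_k. \tag{7}
$$

Fix $t$ and let $u_i=\mathbb E[\varphi(R_i^{t-1}+1)-\varphi(R_i^{t-1})]$. By (3), $w_i^t=(d+\beta^{k-t}u_i)/n$, so

$$
s_g(w^t)=\ell_g+\beta^{k-t}\cdot\frac1n\sum_ia_{ig}u_i .
$$

Slot $t$ is correct on task $i$ with probability $a_{ig_t}$, independently of the earlier slots. Hence

$$
\frac1n\sum_ia_{ig_t}u_i=\Delta_{t-1}-\Delta_t .
$$

For an integer $r\in[0,k-1]$, the concave function $\varphi$ is linear on $[r,r+1]$ with nonnegative slope. Thus every $x\in[0,k]$ satisfies

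$$
\varphi(x)-\varphi(r)\le(x-r)\bigl[\varphi(r+1)-\varphi(r)\bigr]\le x\bigl[\varphi(r+1)-\varphi(r)\bigr].
$$

Taking $x=k\,a_{iq}$ and $r=R_i^{t-1}$, and averaging over executions and tasks, gives

$$
\frac1n\sum_ia_{iq}u_i\ge\frac{\Delta_{t-1}}k .
$$

Therefore

$$
s_{g_t}(w^t)-s_q(w^t)\le\ell_{g_t}-\ell_q+\beta^{k-t+1}\Delta_{t-1}-\beta^{k-t}\Delta_t .
$$

Summed over $t$, the right side telescopes to the right side of (7) plus $\beta^k\Delta_0$. Since $\beta^k\Delta_0\le\kappa_k$, this proves (4). ∎

### A.3. Proof of Theorem 1

The probability bound is (2). Suppose all batches succeed. An average score is at most the best score, so every bracket in (4) is at least $-\tau_k$, and the brackets sum to at least $-\varepsilon$. By Lemmas 1 and 2, for every portfolio $\boldsymbol m$ of size $K$ and every $k\in\mathcal K$ with $k\le K$,

$$
\Pi(\boldsymbol m^k)\ge F_k(\boldsymbol m/K)-\kappa-\varepsilon\ge\frac kK\,\Pi(\boldsymbol m)-\kappa-\varepsilon. \tag{8}
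$$

Take $\boldsymbol m$ optimal. It is nonzero because $\mathrm{OPT}\ge\underline V>0$, and the grid supplies $k\le K$ with $k/K\ge1/\varrho$. Together with the baseline, this proves the first inequality in (5).

For the second, let $X$ be the maximum in (5). Since $X\ge\underline V$,

$$
\frac{\mathrm{OPT}}\varrho\le X+\varepsilon+\kappa\le X\Bigl(1+\frac{\varepsilon+\kappa}{\underline V}\Bigr). \qquad ∎
$$

## Appendix B. Proofs for the Ellipsoid Algorithm

We use linear programming duality and one geometric fact (Bubeck 2015, Lemma 2.3). In $\mathbb R^D$, the central-cut update produces an ellipsoid that contains the retained half of the current one and has at most $e^{-1/(2D)}$ times the current volume. The shrinking argument in Step 2 is also standard (Bubeck 2015, Section 2.1).

### B.1. Proof of Lemma 3

Write $d_1=d_{1,k}$, and let $f$ be the objective in (6). For $\mathcal S\subseteq\mathcal G$, let $P(\mathcal S)$ be the feasible set of (6) with workflow constraints imposed only for $g\in\mathcal S$.

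*Step 1: For nonempty $\mathcal S$, $\min_{P(\mathcal S)}f=L_k(\mathcal S)$.* By concavity and monotonicity, $\psi_k(x)$ is the largest mean of $\psi_k$ over distributions on $\{0,\dots,k\}$ whose own mean is at most $x$. So $L_k(\mathcal S)$ is the maximum of $\frac1n\sum_{i,r}v_{ir}\psi_k(r)-\gamma\sum_{g\in\mathcal S}c_gz_g$ over $v,z\ge0$ with

$$
\sum_rv_{ir}=1,\qquad \sum_r r\,v_{ir}\le\sum_{g\in\mathcal S}a_{ig}z_g,\qquad \sum_{g\in\mathcal S}z_g=k .
$$

The dual of this program is (6) for $\mathcal S$, with the box replaced by $\mu\ge0$.

The box does not change the dual optimum. The constraint for $r=0$ forces $\xi_i\ge0$. Since $\psi_k(r)\le\min\{rd_1,1\}$, we may cap $\mu_i$ at $d_1/n$ and $\xi_i$ at $1/n$ without losing feasibility. We may then lower $\theta$ to $\max_{g\in\mathcal S}s_g(\mu)$, which lies in $[-\gamma c_{\max},d_1]$.

*Step 2: Some accepted iterate $\bar y$ has $f(\bar y)\le\min_{P(\mathcal M)}f+\varepsilon/2$.* The set $P(\mathcal M)$ contains

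$$
\Bigl[\frac{d_1}{3n},\frac{2d_1}{3n}\Bigr]^n\times\Bigl[\frac2{3n},\frac1n\Bigr]^n\times\Bigl[\frac{2d_1}3,d_1\Bigr].
$$

Since $d_1\ge1/k$, each side of this small box is at least $1/(3W)$ times the matching side of the box in (6). The initial ellipsoid lies in the latter box dilated by $\sqrt D$ about its center. Moreover, $f$ varies by at most $W$ on $P(\mathcal M)$.

Let $y^*$ minimize $f$ on $P(\mathcal M)$, put $\eta=\varepsilon/(2W)$, and set $Q=(1-\eta)y^*+\eta P(\mathcal M)$. Then $Q\subseteq P(\mathcal M)$ and $f\le f(y^*)+\varepsilon/2$ on $Q$. The volume of $Q$ relative to the initial ellipsoid is at least

$$
\Bigl(\frac{\varepsilon}{6W^2\sqrt D}\Bigr)^D>e^{-N_k/(2D)} .
$$

Some cut therefore discards a point $y\in Q$. Constraint cuts discard no point of $P(\mathcal M)$, so this is an objective cut at an accepted iterate $\bar y$, and $f(\bar y)\le f(y)$. In particular, a batch was run and $\mathcal M$ is nonempty.

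*Step 3: Conclusion.* Write $\bar y=(\mu,\xi,\theta)$. Its batch succeeded and it was accepted, so $s_g(\mu)\le\theta+\tau_k$ for every $g\in\mathcal G$. Thus $(\mu,\xi,\theta+\tau_k)$ is feasible for the dual without the box, with $\mathcal S=\mathcal G$. Weak duality and Steps 1 and 2 give

$$
L_k(\mathcal G)\le f(\bar y)+k\tau_k\le L_k(\mathcal M)+\varepsilon. \qquad ∎
$$

**Remark 1 (Other implementations).** Step 2 counts iterations in exact arithmetic, but only its conclusion is used. That conclusion holds for any routine that sees the workflows only through separation answers and is guaranteed to find an accepted iterate within $\varepsilon/2$ of the optimum. Indeed, every answer in a successful run is also valid for the class $\mathcal M$, so the routine's guarantee applies to $P(\mathcal M)$. Theorem 2 then holds with that routine's iteration bound in place of $N_k$.

### B.2. Proof of Theorem 2

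Each iteration uses at most one batch, so (2) gives the probability bound. Suppose all batches succeed. Lemma 1, applied to an optimal portfolio, gives a size $k\in\mathcal K$ with $L_k(\mathcal G)\ge\mathrm{OPT}/\varrho$. By Lemma 3, the distribution $q$ recovered at this size has $F_k(q)\ge\mathrm{OPT}/\varrho-\varepsilon$.

Apply (4) to the independent draws $g_1,\dots,g_k$ from $q$. The price vector $w^t$ depends only on earlier draws, so every bracket has mean zero. The rounded portfolio therefore has expected value at least $\mathrm{OPT}/\varrho-\varepsilon-\kappa$. The returned portfolio is always at least as good as this one and as the baseline. The second inequality in (5) was proved in Section A.3. ∎

## Appendix C. Proof for Stochastic Workflow Outcomes

### C.1. Proof of Theorem 3

Hoeffding's (1963) inequality gives $\mathbb P\{|\widehat a_{ig}-a_{ig}|>x\}\le2e^{-2Lx^2}$. By a union bound and (2), with probability at least $1-\delta-Ne^{-pb}$, all batches succeed and every estimate is within $\sqrt{\log(2n|\mathcal G|/\delta)/(2L)}$ of the truth. We work on this event.

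The expected recovery on a task lies in $[0,1]$. It is affine in the success probability of each slot, with slope in $[0,1]$. Changing these probabilities one slot at a time shows that $|\widehat\Pi-\Pi|\le\varepsilon_{\mathrm{est}}$ for every portfolio.

Apply (8), under the estimates, to a portfolio that is optimal for the true probabilities. Choosing $k\in\mathcal K$ with $1/\varrho\le k/K\le1$ gives

$$
\widehat\Pi(\widetilde{\boldsymbol m})\ge\frac{\mathrm{OPT}}\varrho-\varepsilon_{\mathrm{est}}-\kappa-\varepsilon .
$$

In either branch of the final rule, the returned portfolio has true value at least $\max\{\underline V,\ \widehat\Pi(\widetilde{\boldsymbol m})-\varepsilon_{\mathrm{est}}\}$. This proves the additive bound. The multiplicative bound follows as in Section A.3. ∎
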